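\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\mathsf T}
\newcommand{\ps}[1]{\langle #1\rangle}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\tr}{tr}

\title{Which stochastic optimizers converge:\\ kinetic energy, limit cycles, and traps avoidance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic optimizers that keep, for each block of parameters, an exponentially fading memory of past gradients, and that move by an arbitrary smooth function of this memory. We determine which of them converge on all smooth non-convex problems, in the small stepsize regime where the iterates and the memory track an ordinary differential equation. The main result is an alternative. Either there is a function $K$ of the memory such that $F+K$ is a Lyapunov function for every objective $F$, or there is a coercive polynomial objective on which the method has an exponentially stable limit cycle containing no critical point. A strict form of the first property is necessary and sufficient for convergence of the differential equation. It implies the almost sure convergence of bounded runs of the algorithm and, under nondegeneracy conditions, the avoidance of saddle points. The criterion does not involve the objective and can be computed. In this regime, \textsc{AdEMAMix} with its usual ratio of decay rates has stable limit cycles. So does \textsc{Muon} with finitely many Newton--Schulz steps, whereas \textsc{Muon} with a regularized polar factor converges.
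\end{abstract}

\tableofcontents

\section{Introduction}

Let $F(x)=\EE_\xi f(x,\xi)$ be a differentiable function, not necessarily convex, which is accessible only through the gradients $\nabla f(x,\xi_n)$ of independent samples. Most of the methods now used to minimize such a function are built on one pattern. The variable $x$ is cut into blocks, which are coordinates or weight matrices. Each block stores a memory $z$ of the sample gradients $g$ it has received, usually a few moving averages, and moves in a direction computed from that memory:
\[
z\leftarrow z+\gamma\,\Phi(z,g),\qquad x\leftarrow x-\gamma\,U(z,g).
\]
The heavy ball, \textsc{RMSProp}, \textsc{Adam}~\cite{KB}, \textsc{AdEMAMix}~\cite{PAG} and \textsc{Muon}~\cite{Muon} are of this kind.

Barakat, Bianchi, Hachem and Schechtman~\cite{BBHS}, building on~\cite{BB,BG}, analyzed several such methods at once when $\gamma$ decreases to zero, so that the iterates follow an ordinary differential equation (ODE). They proved stability, convergence to critical points, and avoidance of saddle points. Their global results rest on one Lyapunov function, the sum of the objective and of a kinetic term that depends on the memory alone. This raises a general question. Which pairs $(\Phi,U)$ converge? If a method has no Lyapunov function of this shape, does it fail, or does it only need another proof?

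We answer this question for every smooth pair $(\Phi,U)$ whose memory fades exponentially and which descends on small constant gradients. No algebraic form is assumed. If no function $K$ of the memory makes $F+K$ a Lyapunov function for all objectives, then the method fails, and it fails robustly. On some coercive polynomial it has an exponentially stable limit cycle, which attracts an open set of starting points and which captures the stochastic algorithm with probability close to one when the steps are small. On another coercive function it climbs to $F=+\infty$. In the other direction, a strict form of the energy inequality characterizes convergence, and it yields stability and almost sure convergence theorems for the algorithm.

The idea is mechanical. A method without a kinetic energy can be made to climb by a suitable finite sequence of gradients. We write this sequence into the landscape, using other blocks as a clock, and we bring the method back to its starting point along a gentle slope. The resulting loop is very sensitive to errors, so we let it pass through an almost flat bottleneck, where all errors are damped before the next climb.

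We then turn to traps. The existence of $K$ forces the method to respond linearly to the noise near a critical point, however nonlinear $\Phi$ and $U$ are. Under nondegeneracy conditions, it follows that a method which converges on all problems also avoids saddle points.

Our results concern the scaling of~\cite{BBHS}, in which the forgetting rates $1-\beta$ are proportional to the stepsize. Methods whose memory does not fade (\textsc{AdaGrad}, \textsc{AMSGrad}, Nesterov's vanishing damping) and decoupled weight decay are outside their scope. Our counterexamples are non-convex.

\medskip
\noindent\textbf{Paper organization.}
Section~\ref{sec:ode} states the alternative and the convergence criterion for the ODE, and computes the criterion for two families of methods. Section~\ref{sec:sto} deals with the stochastic algorithm and Section~\ref{sec:traps} with saddle points. The proofs are in Sections~\ref{sec:pode}, \ref{sec:psto} and~\ref{sec:ptraps}.

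\medskip
\noindent\textbf{Notations.}
Smooth means $\mathcal C^\infty$. A \emph{law} is a compactly supported probability measure $\mu$ on $\RR^d$. Its mean is $\bar\mu$, and it is \emph{centered} if $\bar\mu=0$. For a function $\Psi(z,g)$ we write $\Psi(z,\mu)=\int\Psi(z,g)\mu(dg)$. The set of critical points of $F$ is $\zer\nabla F$. The letters $c,C$ denote positive constants that may change from line to line.

\section{Ordinary Differential Equations}
\label{sec:ode}

\subsection{A general ODE}

A \emph{rule} is a pair of smooth maps $\Phi:\RR^k\times\RR^d\to\RR^k$ and $U:\RR^k\times\RR^d\to\RR^d$. Here $d$ is the dimension of a block, so $d=1$ for coordinatewise methods.

A \emph{problem} on $N\geq1$ blocks is a measurable function $f:(\RR^d)^N\times\Xi\to\RR$, where $\Xi$ is a probability space. We require that $f(x,\cdot)$ be integrable, and that $\nabla f(\cdot,\xi)$ exist and be bounded and Lipschitz on compact sets, uniformly in $\xi$. The problem is a \emph{finite sum} $f_1,\dots,f_J$ if $\xi$ is uniform on $\{1,\dots,J\}$. The case $J=1$ is that of exact gradients. Let $\mu_i(x)$ be the law of $\nabla_if(x,\xi)$, the sample gradient with respect to block $i$. Applying the rule to each block gives
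\begin{equation}
\tag{ODE}\label{ode}
\dot z_i=\Phi(z_i,\mu_i(x)),\qquad \dot x_i=-U(z_i,\mu_i(x)),\qquad i=1,\dots,N.
\end{equation}
The large-time limit of the general ODE of~\cite{BBHS} is the case $z=(v,m)$ with
\begin{equation}
\label{eq:adam}
\Phi(z,g)=(pg^2-qv,\ hg-rm),\qquad U(z,g)=m/\sqrt{v+\varepsilon}.
\end{equation}
In such examples we extend $(v+\varepsilon)^{-1/2}$ smoothly from $v\geq0$ to $\RR$.

Our assumptions and criteria concern a single block, cut off from any objective. An \emph{input of size $R$} is a measurable family of laws $(\mu_t)$ supported in the closed ball of radius $R$. A \emph{response} to this input is a solution of $\dot z=\Phi(z,\mu_t)$.

\begin{assumption}[Fading memory]
\label{hyp:fade}
For every $R>0$ there are $c,C>0$ such that any two responses $z,z'$ to the same input of size $R$, with $\|z(0)\|,\|z'(0)\|\leq R$, exist for all $t\geq0$ and satisfy
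\[
\|z(t)\|\leq C,\qquad \|z(t)-z'(t)\|\leq Ce^{-ct}\|z(0)-z'(0)\|.
\]
\end{assumption}

By induction on $j$, this holds for every \emph{cascade of moving averages}, that is, when $z=(z^1,\dots,z^\ell)$ and $\Phi^j(z,g)=r_j(\psi_j(z^1,\dots,z^{j-1},g)-z^j)$ with $r_j>0$ and $\psi_j$ smooth.

\begin{assumption}[Descent on small constant gradients]
\label{hyp:cons}
We have $\Phi(0,0)=0$ and $U(0,0)=0$, and the matrix
\[
M_0=\bigl(\partial_gU-\partial_zU\,(\partial_z\Phi)^{-1}\partial_g\Phi\bigr)(0,0)
\]
satisfies $\ps{g,M_0g}>0$ for all $g\neq0$.
\end{assumption}

The matrix $\partial_z\Phi(0,0)$ is Hurwitz by Assumption~\ref{hyp:fade}, so $M_0$ is well defined. Under a small constant gradient $g$, the block ends up moving with velocity $-M_0g+O(\|g\|^2)$. Both assumptions are in force throughout the paper.

\subsection{Kinetic energy or limit cycle}

The \emph{work} of an input on $[0,T]$, from the state $z(0)$, is
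\[
W_T(\mu,z(0))=\int_0^T\ps{\bar\mu_t,U(z(t),\mu_t)}\,dt .
\]
Along a solution of~\eqref{ode}, block $i$ receives the input $\mu_i(x(t))$. If $W^i_T$ is its work, the chain rule gives
\begin{equation}
\label{eq:balance}
F(x(0))-F(x(T))=\sum_{i=1}^NW^i_T .
\end{equation}
A \emph{cycle} is an input of period $T\geq1$ together with its periodic response, which exists and is unique (Lem.~\ref{lem:close}). The work of a cycle is computed over one period.

\begin{definition}
A \emph{kinetic energy} is a lower semicontinuous function $K:\RR^k\to[0,+\infty]$ such that $K(0)=0$ and $K(z(T))\leq K(z(0))+W_T(\mu,z(0))$ for every input, every response and every $T\geq0$.
\end{definition}

By Eq.~\eqref{eq:balance}, the function $F(x)+\sum_iK(z_i)$ is then non-increasing on every problem. For the rule~\eqref{eq:adam} with $q\leq4r$, the function $K=m^2/(2h\sqrt{v+\varepsilon})$, set to $+\infty$ for $v<0$, gives the Lyapunov function of~\cite{BBHS} up to a constant factor.

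\begin{theorem}
\label{th:energy}
The following are equivalent.
\begin{enumerate}[i)]
\item The rule has a kinetic energy.
\item Every cycle has nonnegative work.
\item On every problem, every solution of~\eqref{ode} with $z(0)=0$ satisfies $F(x(t))\leq F(x(0))$ for $t\geq0$.
\item On every problem with a coercive $F$, every solution with $z(0)=0$ is bounded.
\end{enumerate}
\end{theorem}

The main result of the paper describes what happens when these conditions fail.

\begin{theorem}
\label{th:cycle}
Assume that the rule has no kinetic energy.
\begin{enumerate}[i)]
\item There is a finite sum of coercive polynomials on three blocks for which~\eqref{ode} has an exponentially stable periodic orbit $\Gamma$. The gradient $\nabla F$ vanishes nowhere on $\Gamma$, and $\Gamma$ attracts $(z,x)=(0,x_0)$ for all $x_0$ in a nonempty open set.
\item There is a finite sum on two blocks, with $F$ coercive and with all derivatives of positive order of the $f_j$ bounded, such that $F(x(t))\to+\infty$ from $(0,x_0)$ for all $x_0$ in a nonempty open set.
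\end{enumerate}
If $U$ does not depend on $g$, both problems can be taken with exact gradients.
\end{theorem}

The conclusion of i) survives any $\mathcal C^1$-small perturbation of the vector field on compact sets. It therefore holds for an open set of problems, and it is not removed by adding a small nondegenerate noise.

Convergence requires a strict inequality. The \emph{amplitude} of an input is the supremum of $\|\int_I\bar\mu_t\,dt\|$ over the intervals $I$ of length at most one.

\begin{definition}
The rule is \emph{dissipative} if, for all $R,a>0$, the works of the cycles of size $R$ and amplitude at least $a$ have a positive lower bound.
\end{definition}

A cycle of amplitude zero has zero work, so a dissipative rule has a kinetic energy.

\begin{theorem}
\label{th:conv}
The following are equivalent.
\begin{enumerate}[i)]
\item The rule is dissipative.
\item On every problem, every solution of~\eqref{ode} on $\RR_+$ along which the sample gradients are bounded and $F$ is bounded below satisfies
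\begin{equation}
\label{eq:weak}
\sup_{s\in[0,1]}\Bigl\|\int_t^{t+s}\nabla F(x(u))\,du\Bigr\|\xrightarrow[t\to\infty]{}0 .
\end{equation}
\end{enumerate}
If $U$ does not depend on $g$, it is enough to require ii) on problems with exact gradients.
\end{theorem}

\begin{remark}
\label{rem:lip}
Along a bounded solution, $t\mapsto\nabla F(x(t))$ is Lipschitz, and~\eqref{eq:weak} means that $\nabla F(x(t))\to0$. For a borderline rule, which has a kinetic energy but is not dissipative, our counterexample is a single unbounded solution. We do not claim that it is stable.
\end{remark}

\begin{remark}
Multiplying $U$ by a positive constant does not affect these criteria. A rule without a kinetic energy thus cannot be repaired by any problem-independent ratio between the learning rate and the forgetting rates. It may still converge on a given problem when this ratio is small enough.
\end{remark}

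\subsection{Two families of methods}

The first family consists of \textsc{Adam} with an arbitrary linear momentum. Let $d=1$ and $p,q,\varepsilon>0$, and let $\mathsf A$ be a Hurwitz matrix. Consider
\begin{equation}
\label{eq:filter}
\dot w=\mathsf Aw+\mathsf bg,\qquad m=\mathsf c^\T w+\mathsf dg,\qquad \dot v=pg^2-qv,\qquad U=\frac m{\sqrt{v+\varepsilon}} .
\end{equation}
Let $\kappa(s)=\mathsf d+\mathsf c^\T(s-\mathsf A)^{-1}\mathsf b$ be the transfer function of the momentum, and assume that $\kappa(0)>0$.

\begin{proposition}
\label{prop:filter}
The rule~\eqref{eq:filter} has a kinetic energy if and only if $\kappa$ has no pole and has a nonnegative real part in the half-plane $\Re s>-q/4$. It is then dissipative.
\end{proposition}

For a mixture of moving averages, $\kappa(s)=\mathsf d+\sum_j\alpha_jr_j/(s+r_j)$ with $\mathsf d\geq0$ and $\alpha_j>0$, the condition is $q\leq4\min_jr_j$. With one average, this is the inequality used in~\cite{BB,BBHS}. With several, the slowest average decides, however small its weight. For \textsc{AdEMAMix} the condition requires $1-\beta_2\leq4(1-\beta_3)$. The values $\beta_2=0.999$ and $\beta_3=0.9999$ of~\cite{PAG} give the ratio $10$, so Th.~\ref{th:cycle} applies.

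The second family applies a nonlinear map to one momentum:
\begin{equation}
\label{eq:nonlin}
\dot m=r(g-m),\qquad U=U(m),\qquad r>0.
\end{equation}

\begin{proposition}
\label{prop:nonlin}
The rule~\eqref{eq:nonlin} has a kinetic energy if and only if $U$ is a gradient field and $\ps{m,U(m)}\geq0$ for all $m$. It is dissipative if and only if, in addition, $\ps{m,U(m)}>0$ for $m\neq0$.
\end{proposition}

Let the blocks be matrices with at least two rows and two columns. The regularized polar factor $U(m)=m(m^\T m+\varepsilon I)^{-1/2}$ is the gradient of $\tr(m^\T m+\varepsilon I)^{1/2}$, so this idealized \textsc{Muon} is dissipative. In practice, \textsc{Muon} normalizes $m$ and then performs finitely many Newton--Schulz steps. This amounts to applying a nonlinear odd polynomial $\pi$, with $\pi'(0)>0$, to the singular values of $m/\nu$, where we take $\nu=(\|m\|_{\mathrm F}^2+\varepsilon)^{1/2}$. On diagonal matrices with entries $s_1,s_2,0,\dots$, one has $U_{ii}=\pi(s_i/\nu)$, whence
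\[
\frac{\partial U_{11}}{\partial s_2}-\frac{\partial U_{22}}{\partial s_1}
=\frac{s_1s_2}{\nu^3}\bigl(\pi'(s_2/\nu)-\pi'(s_1/\nu)\bigr)\not\equiv0 .
\]
This field is not a gradient. Th.~\ref{th:cycle} therefore applies for every $r$ and every such polynomial.

\subsection{Related works}

In the language of control theory, a kinetic energy is a storage function, and a rule that has one is passive. The construction in Lem.~\ref{lem:storage} is the available storage of Willems~\cite{Wil}. The gradient condition in Prop.~\ref{prop:nonlin} is an instance of the passivity conditions of Hill and Moylan~\cite{HM}, and shifted half-plane conditions as in Prop.~\ref{prop:filter} are classical for time-varying gains~\cite{FZ}. In optimization, storage functions and Hamiltonian structures have served as sufficient conditions for convergence~\cite{HL,MPTOD,CLLL,MF}.

Converse passivity theorems state that a system which is stable against every passive environment is itself passive. See~\cite{CH} for linear systems and~\cite{Str,KS} for nonlinear ones. In the nonlinear results, the environment is a dynamical system that can be tailored to a given signal. An optimizer only faces a fixed function of its position, and a single unstable bad trajectory says little about a stochastic algorithm. Th.~\ref{th:cycle} deals with both points and is new to the best of our knowledge. For linear methods in discrete time, cycles are used in~\cite{GTD} to disprove convergence, and a multiplier test is shown in~\cite{KSch} to be exact when the dimension is free.

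\section{Stochastic Algorithms}
\label{sec:sto}

\subsection{General algorithm}

Given a problem, i.i.d.\ samples $(\xi_n)$ and deterministic stepsizes $\gamma_n>0$, set $G_{n+1}=\nabla f(x_n,\xi_{n+1})$ and
\begin{equation}
\label{algo}
z_{n+1,i}=z_{n,i}+\gamma_{n+1}\Phi(z_{n,i},G_{n+1,i}),\qquad
x_{n+1,i}=x_{n,i}-\gamma_{n+1}U(z_{n+1,i},G_{n+1,i}).
\end{equation}

\begin{assumption}
\label{hyp:steps}
$\sum_n\gamma_n=\infty$, and $\sum_n\exp(-a/\gamma_n)<\infty$ for every $a>0$.
\end{assumption}

Let $\Upsilon$ be the set of equilibria $(z,x)$ of~\eqref{ode} such that $\nabla F(x)=0$.

\begin{theorem}
\label{th:as}
Let the rule be dissipative, let Assumption~\ref{hyp:steps} hold, and assume that $F(\zer\nabla F)$ has an empty interior. Then, almost surely on the event that it is bounded, the sequence $(z_n,x_n)$ converges to the set $\Upsilon$. If $\zer\nabla F$ is countable, it converges to a point of $\Upsilon$.
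\end{theorem}

\begin{theorem}
\label{th:stab}
Let the rule be dissipative and let Assumption~\ref{hyp:steps} hold. Assume that $F$ is coercive, that $\liminf_{\|x\|\to\infty}\|\nabla F(x)\|>0$, and that $\nabla f(\cdot,\xi)$ is globally bounded and Lipschitz, uniformly in $\xi$. Then $(x_n)$ is almost surely bounded on the event that $(z_n)$ is bounded.
\end{theorem}

For a cascade of moving averages, $(z_n)$ is automatically bounded in this setting, since its updates are eventually convex combinations.

\subsection{Rules without a kinetic energy}

\begin{theorem}
\label{th:fail}
Assume that the rule has no kinetic energy, and consider the problem of Th.~\ref{th:cycle}-i). There are $C>0$ and a nonempty open set of points $x_0$ with the following property. If $z_0=0$ and $\sum_n\gamma_n=\infty$, then with probability at least $1-C\sum_n\gamma_n^2$, the sequence $(z_n,x_n)$ converges to $\Gamma$, and hence
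\begin{equation}
\label{eq:fail}
\liminf_{n\to\infty}\|\nabla F(x_n)\|>0 .
\end{equation}
With exact gradients, \eqref{eq:fail} holds whenever $\sum_n\gamma_n=\infty$ and $\sup_n\gamma_n\leq1/C$, constant steps included.
\end{theorem}

\subsection{Related works}

Ths.~\ref{th:as} and~\ref{th:stab} are the counterparts, for an arbitrary dissipative rule, of the convergence and stability theorems of~\cite{BBHS}. They need stronger conditions on the problem, since $\Phi$ and $U$ may grow arbitrarily fast and $K$ is not explicit. On the other hand, Th.~\ref{th:stab} does not require square summable steps.

The known counterexamples for adaptive methods are specific to one algorithm. They come from the bias caused by a fixed $\beta_2$~\cite{RKK,ZLCLS}, from sparse gradients~\cite{FPGEP}, or from a finite stepsize~\cite{FY}. The failure in Th.~\ref{th:fail} persists with vanishing steps and, when $U$ depends on the memory alone, without any noise. A divergent regime of \textsc{Adam}, in which the second moment is forgotten much faster than the momentum, was observed numerically in~\cite{MWE}.

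\section{Avoidance of Traps}
\label{sec:traps}

\subsection{Linear response to the noise}

Let $\mu_\star$ be a centered law and let $z_\star$ be the constant response to the constant input $\mu_\star$. Put $A_\star=\partial_z\Phi(z_\star,\mu_\star)$ and $C_\star=\partial_zU(z_\star,\mu_\star)$. The matrix $A_\star$ is Hurwitz by Assumption~\ref{hyp:fade}.

\begin{lemma}
\label{lem:linear}
Assume that the rule has a kinetic energy. For $\Re s\geq0$, there is a matrix $M(s)$ such that
\[
U(z_\star,g)+C_\star(s-A_\star)^{-1}\Phi(z_\star,g)=M(s)g\qquad\text{for all }g\in\RR^d .
\]
Moreover, $M(\mathrm i\omega)+M(\mathrm i\omega)^*$ is positive semidefinite for every $\omega\in\RR$.
\end{lemma}

\subsection{Application to the stochastic algorithm}

\begin{assumption}
\label{hyp:trap}
The point $(z_\star,x_\star)\in\Upsilon$ satisfies the following.
\begin{enumerate}[i)]
\item Near $x_\star$, the map $\nabla f(\cdot,\xi)$ is $\mathcal C^2$, with derivatives bounded uniformly in $\xi$. The Hessian $H=\nabla^2F(x_\star)$ is invertible and has a negative eigenvalue.
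\item The covariance matrix of $\nabla f(x_\star,\xi)$ is positive definite.
\item For each block $i$, the semidefinite matrices of Lem.~\ref{lem:linear}, taken at $\mu_\star=\mu_i(x_\star)$, are definite.
\end{enumerate}
\end{assumption}

Condition iii) always holds for the dissipative rules of Props.~\ref{prop:filter} and~\ref{prop:nonlin}. There, $M(s)$ equals $\kappa(s)/\sqrt{v_\star+\varepsilon}$ and $r\nabla U(0)/(s+r)$ respectively.

\begin{theorem}
\label{th:trap}
Let the rule have a kinetic energy and let Assumption~\ref{hyp:trap} hold. The Jacobian matrix of~\eqref{ode} at $(z_\star,x_\star)$ has as many eigenvalues with positive real part as $H$ has negative eigenvalues. If $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$, then $\PP[(z_n,x_n)\to(z_\star,x_\star)]=0$.
\end{theorem}

Suppose that the rule is dissipative, that $F$ is a Morse function, and that Assumption~\ref{hyp:trap} holds at its saddle points and local maxima. By Ths.~\ref{th:as} and~\ref{th:trap}, with such steps, almost every bounded run converges to a local minimizer.

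\subsection{Related works}

For the rule~\eqref{eq:adam}, the count of unstable eigenvalues and the avoidance of traps were obtained in~\cite{BBHS} by computing eigenvectors explicitly, under weaker conditions on the Hessian and on the covariance. Lem.~\ref{lem:linear} replaces that computation for a general rule. The probabilistic step is the theorem of Brandi\`ere and Duflo~\cite{BD}.

\section{Proofs for Section~\ref{sec:ode}}
\label{sec:pode}

\subsection{Preliminaries}

By Assumption~\ref{hyp:fade}, for inputs of size $R$ and $\|z\|,\|z'\|\leq R$,
\begin{equation}
\label{eq:Wlip}
|W_T(\mu,z)-W_T(\mu,z')|\leq C_R\|z-z'\|,\qquad\text{with $C_R$ independent of $T$.}
\end{equation}

\begin{lemma}
\label{lem:close}
A periodic input has a unique periodic response, which is bounded in terms of the size of the input. For every $R$ there are $T_R\geq1$ and $C$ with the following property. Let $z$ be a response to an input $\mu$ of size $R$ on $[0,T]$, with $T\geq T_R$ and $\|z(0)\|\leq R$. Then the work of the cycle obtained by repeating $\mu$ differs from $W_T(\mu,z(0))$ by at most $C\|z(T)-z(0)\|$.
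\end{lemma}

\begin{proof}
Apply Assumption~\ref{hyp:fade} to the response from $0$ and to its shift by one period. The states at the multiples of the period form a Cauchy sequence, and its limit $z^\circ$ starts a periodic response. Uniqueness follows from the same assumption. For $T_R$ large, we have $\|z^\circ-z(T)\|\leq\frac12\|z^\circ-z(0)\|$, so $\|z^\circ-z(0)\|\leq2\|z(T)-z(0)\|$. Now use~\eqref{eq:Wlip}.
\end{proof}

A \emph{pulse} is an input $\frac1J\sum_{j=1}^J\delta_{g_j(t)}$ in which the $g_j$ are smooth and compactly supported in $(0,T)$.

\begin{lemma}
\label{lem:pulse}
Fix an input of size $R$ on $[0,T]$ and an initial state. There are pulses of size $R$ whose final states, works and amplitudes tend to those of the input. If $U$ does not depend on $g$, they can be chosen with $J=1$.
\end{lemma}

\begin{proof}
Let $\mathcal W_1$ be the Wasserstein distance. By Gronwall's lemma, the three quantities are continuous for the distance $\int_0^T\mathcal W_1(\mu_t,\mu'_t)dt$. Step inputs whose values are uniform measures on $J$ points, with $J$ arbitrary but independent of $t$, are dense for this distance. Smoothing the jumps and cutting off near $0$ and $T$ gives pulses.

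Now let $U=U(z)$. Replace a pulse by the Dirac input that switches periodically between $g_1(t),\dots,g_J(t)$, spending equal times on each. As the frequency grows, the responses converge uniformly by the classical averaging theorem, and the means converge weakly. The amplitude and the work $\int\ps{\bar\mu_t,U(z(t))}dt$ therefore converge. Smooth the jumps again.
\end{proof}

\begin{lemma}
\label{lem:storage}
The following are equivalent: (a) the rule has a kinetic energy; (b) $W_T(\mu,0)\geq0$ for all $\mu$ and $T$; (c) every cycle has nonnegative work. In this case, for each $R$ there is a locally Lipschitz function $K_R\geq0$, with $K_R(0)=0$, such that the \emph{dissipation}
\[
D(t)=W_t(\mu,z(0))-K_R(z(t))
\]
is non-decreasing along every response to an input of size $R$.
\end{lemma}

\begin{proof}
Clearly (a) implies (b). Assume (b), and let $K_R(z)$ be the supremum of $-W_T(\mu,z)$ over $T\geq0$ and over the inputs of size $R$. Then $K_R\geq0$ and $K_R(0)=0$. By~\eqref{eq:Wlip}, $K_R$ is finite and locally Lipschitz. Concatenating inputs gives $K_R(z(0))\geq-W_T+K_R(z(T))$, so $D$ is non-decreasing. The increasing limit $K=\sup_RK_R$ is a kinetic energy.

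If a cycle has work $W$, then $n$ periods of its input have work $nW+O(1)$ from the state $0$. Thus (b) implies (c). Conversely, let $W_T(\mu,0)<0$. Follow $\mu$ by the input $\delta_0$ for a long time. This does no work and brings the state close to $0$, so Lem.~\ref{lem:close} gives a cycle of negative work.
\end{proof}

In the rest of this subsection and in the next one, $\Phi$, $U$ and $M_0$ may refer to one block or to the product of two blocks. Let $A=\partial_z\Phi(0,0)$. If $\|z\|$ and the size of $\mu$ are at most $\theta\leq1$, then Taylor's formula, after elimination of $z$ between the expansions of $\Phi$ and $U$, gives
\begin{equation}
\label{eq:taylor}
U(z,\mu)=M_0\bar\mu+O\bigl(\|\Phi(z,\mu)\|+\theta^2\bigr).
\end{equation}
For small $g$, let $\zeta(g)$ be the solution of $\Phi(\zeta(g),g)=0$ given by the implicit function theorem.

\begin{lemma}
\label{lem:slow}
There are $\rho,\eta_0>0$ such that, for every $\eta\in(0,\eta_0]$ and every orthogonal projector $\Pi$, the origin is exponentially stable for the system
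\[
\dot z=\Phi(z,g),\qquad\dot g=-\eta\,\Pi\,U(z,g),\qquad g\in\operatorname{range}\Pi,
\]
and attracts the ball of radius $\rho$.
\end{lemma}

\begin{proof}
Let $b=z-\zeta(g)$, and let $S$ be the positive definite solution of $A^\T S+SA=-I$. Near the origin, $\Phi(z,g)=(A+O(\|b\|+\|g\|))b$ and $U(z,g)=M_0g+O(\|b\|+\|g\|^2)$. On a neighborhood that depends neither on $\eta$ nor on $\Pi$, it follows that
\[
\frac d{dt}\bigl(b^\T Sb+\|g\|^2\bigr)\leq-\tfrac12\|b\|^2-c\eta\|g\|^2+C\eta\|b\|(\|b\|+\|g\|).
\]
For small $\eta$, the right-hand side is at most $-\frac14\|b\|^2-\frac c2\eta\|g\|^2$.
\end{proof}

The last tool is Shilnikov's theorem on the homoclinic loop of a saddle-node~\cite[Sec.~12.1]{SSTC}. We recall its proof, because we need the statement on the basin.

\begin{lemma}[Shilnikov]
\label{lem:shil}
Let $X_\sigma$ be a smooth family of vector fields on a manifold. Assume the following.
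\begin{enumerate}[i)]
\item $X_0$ has an equilibrium $O$ with a simple zero eigenvalue, the other eigenvalues have negative real parts, and the equation on a center manifold has a nonzero quadratic term.
\item An orbit $\Gamma_0\neq\{O\}$ of $X_0$ tends to $O$ as $t\to\pm\infty$ and does not lie in the strong stable manifold.
\item For small $\sigma>0$, $X_\sigma$ has no zero in a fixed neighborhood of $O$.
\end{enumerate}
Then, for small $\sigma>0$, $X_\sigma$ has an exponentially stable periodic orbit which follows $\Gamma_0$ once, tends to $\Gamma_0\cup\{O\}$ as $\sigma\to0$, and attracts the point $O$.
\end{lemma}

\begin{proof}
Straightening the center manifold and the strong stable foliation~\cite[Ch.~5]{SSTC} gives local coordinates, of any finite smoothness, in which
\[
\dot s=a(s,\sigma),\qquad\dot b=B(s,b,\sigma)b,
\]
with $B(0,0,0)$ Hurwitz and $a(s,0)>0$ for $s\neq0$. In a small box and in an adapted norm, solutions with the same $s$ approach each other exponentially fast, and $\{b=0\}$ is invariant. The orbit $\Gamma_0$ leaves the box through a point $(s_+,0)$. It comes back through the interior of a disc $\Sigma\subset\{s=s_-\}$, where $s_-<0<s_+$.

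For small $\sigma>0$ we have $a>0$, and the time from $s_-$ to $s_+$ tends to infinity as $\sigma\to0$. So the passage map from $\Sigma$ to $\{s=s_+\}$ tends uniformly to the constant $(s_+,0)$, and its Lipschitz constant tends to $0$. The passage back to $\Sigma$ along $\Gamma_0$ is $\mathcal C^1$ in $(b,\sigma)$. The return map is therefore a contraction of $\Sigma$, and its fixed point gives the periodic orbit. The solution starting at $O$ also leaves the box near $(s_+,0)$, so it reaches $\Sigma$.
\end{proof}

\subsection{Proof of Th.~\ref{th:cycle}}

We write $x$ for the first block and $y$ for the others, and $z$, $w$ for their memories.

\medskip
\noindent\textbf{(a) The climb.}
By Lems.~\ref{lem:storage} and~\ref{lem:pulse}, some pulse $g_1,\dots,g_J$ on $(0,T)$ has negative work from the state $0$. If $U$ does not depend on $g$, we take $J=1$. For $\eta\geq0$, let $(\bar z,\bar x)$ be the solution of
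\[
\dot z=\frac1J\sum_j\Phi(z,\eta x+g_j(t)),\qquad\dot x=-\frac1J\sum_jU(z,\eta x+g_j(t))
\]
that vanishes for $t\leq0$. Put
\[
\Delta_j=\int_0^T\ps{g_j(t),\dot{\bar x}(t)}\,dt,\qquad\Delta=\frac1J\sum_j\Delta_j .
\]
For $\eta=0$, the number $\Delta$ is the opposite of the work, so it is positive, and $\|\bar z(T')\|<\rho/2$ for some $T'\geq T$. By continuous dependence, we can fix $\eta\in(0,\eta_0]$ such that $\Delta>0$ and $\|(\bar z(T'),\eta\bar x(T'))\|<\rho$. Lem.~\ref{lem:slow}, applied with $g=\eta x$ and $\Pi=I$, shows that $(\bar z(t),\bar x(t))\to0$ as $t\to+\infty$.

\medskip
\noindent\textbf{(b) The clock.}
We let $y\in\RR^{2d}$ slide down a large circular valley whose total drop, for sample $j$, is $\Delta_j$. Use polar coordinates $(\varrho,\varphi)$ in a plane of $\RR^{2d}$, and let $y^\perp$ be the component orthogonal to this plane. For a small $\delta>0$, set $u=(\varrho-1/\delta,\,y^\perp)$. Let $e_\varphi$ be the unit angular vector. Let $E_\varphi$ be the isometry onto $e_\varphi^\perp$ that sends $u$ to the vector with radial component $u_1$ and with component $y^\perp$ outside the plane. Define
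\[
P_j(y)=\frac\eta2\|u\|^2-\frac{\Delta_j}{2\pi}(\varphi-\sin\varphi).
\]
These functions are multivalued, but their gradients are not:
\[
\nabla P_j=\eta E_\varphi u-\frac{\Delta_j}{2\pi}(1-\cos\varphi)\nabla\varphi,\qquad
\nabla\varphi=\frac{\delta}{1+\delta u_1}e_\varphi .
\]
With $\mu=\frac1J\sum_j\delta_{\nabla P_j}$ and $\dot y=-U(w,\mu)$, the ODE of these two blocks reads
\begin{equation}
\label{eq:clock}
\dot w=\Phi(w,\mu),\qquad\dot u=E_\varphi^\T\dot y,\qquad\dot\varphi=\frac\delta{1+\delta u_1}\ps{e_\varphi,\dot y}.
\end{equation}
This system is smooth in $\delta$ up to $\delta=0$. For $\delta=0$, the circle $\{w=0,u=0\}$ consists of equilibria. At each fixed $\varphi$, the equilibrium is exponentially stable in $(w,u)$, by Lem.~\ref{lem:slow} with $g=\eta E_\varphi u$ and $\Pi=E_\varphi E_\varphi^\T$.

Fenichel's theorem~\cite{Fen} states that such a compact, normally attracting manifold of equilibria persists. For small $\delta$ there is an invariant circle $(w,u)=h(\varphi,\delta)$, with $h$ of any prescribed finite smoothness and $h(\cdot,0)=0$, and this circle contains all the equilibria in a fixed neighborhood of it.

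On the circle, $w$, $u$ and the $\nabla P_j$ are $O(\delta)$. Hence $\dot y=O(\delta)$, $\dot\varphi=O(\delta^2)$, and $(\dot w,\dot u)=\dot\varphi\,\partial_\varphi h=O(\delta^3)$. In particular $\dot y=\lambda e_\varphi+O(\delta^3)$ for some scalar $\lambda$. By~\eqref{eq:taylor}, $\bar\mu=-\lambda M_0^{-1}e_\varphi+O(\delta^2)$. On the other hand, $\ps{e_\varphi,\bar\mu}=-\delta\frac\Delta{2\pi}(1-\cos\varphi)+O(\delta^2)$. Solving for $\lambda$, we obtain
\[
\dot\varphi=\delta^2a(\varphi,\delta),\qquad
a(\varphi,0)=\frac{\Delta\,(1-\cos\varphi)}{2\pi\ps{e_\varphi,M_0^{-1}e_\varphi}},
\]
where $a$ is $\mathcal C^2$. The denominator is positive by Assumption~\ref{hyp:cons}.

When $u=0$, all the $\nabla P_j$ are $O(\varphi^2)$. So the point $O'=\{w=0,u=0,\varphi=0\}$ is an equilibrium of~\eqref{eq:clock}, and its Jacobian matrix is singular. For small $\delta$, exactly one eigenvalue of this matrix is close to zero, and the others have negative real parts. The small eigenvalue is the tangential one, $\delta^2\partial_\varphi a(0,\delta)$. Therefore $a(0,\delta)=\partial_\varphi a(0,\delta)=0$. By $\mathcal C^2$ continuity, we can fix $\delta>0$ such that $\partial_\varphi^2a(0,\delta)>0$ and $a(\cdot,\delta)>0$ on $(0,2\pi)$.

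The invariant circle thus consists of $O'$ and of one solution $(\bar w(t),\bar y(t))$. Along this solution, $t\mapsto\varphi(t)$ is a smooth increasing diffeomorphism of $\RR$ onto $(0,2\pi)$, and $2\pi-\varphi(t)$ is of order $1/t$ as $t\to+\infty$. Let $\tau(\varphi)$ be its inverse.

\medskip
\noindent\textbf{(c) Closing the loop.}
For $0<\varphi<2\pi$, and with $\tau=\tau(\varphi)$, define
\begin{equation}
\label{eq:f}
f_j(x,y)=\frac\eta2\|x\|^2+P_j(y)+Q_j(x,\tau),\qquad
Q_j(x,\tau)=\ps{g_j(\tau),x-\bar x(\tau)}+\int_{-\infty}^\tau\ps{g_j,\dot{\bar x}}\,dt .
\end{equation}
The term $Q_j$ equals $0$ for $\varphi$ near $0$, and $\Delta_j$ for $\varphi$ near $2\pi$. This compensates the drop of $P_j$ exactly, so $f_j$ extends to a smooth single-valued function on $\{\varrho>0\}$. Moreover,
\begin{equation}
\label{eq:Q}
\nabla_xQ_j=g_j(\tau),\qquad\partial_\tau Q_j=\ps{\dot g_j(\tau),x-\bar x(\tau)} .
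\end{equation}
At the point $(\bar x(t),\bar y(t))$, we thus have $\nabla_xf_j=\eta\bar x(t)+g_j(t)$ and $\nabla_yf_j=\nabla P_j$. Hence $\Gamma_0=(\bar z,\bar x,\bar w,\bar y)$ solves~\eqref{ode} for this problem. It tends to $O=(0,0,O')$ as $t\to\pm\infty$.

Near $O$, the ODE is the product of the clock and of the exponentially stable system of Lem.~\ref{lem:slow}. Condition i) of Lem.~\ref{lem:shil} therefore holds. So does condition ii), because $\Gamma_0$ returns to $O$ at the rate $1/t$ and not exponentially fast.

\medskip
\noindent\textbf{(d) Removing the equilibrium.}
Replace each $f_j$ by $f_j-\sigma\sin\varphi$, with $\sigma>0$. Near $O$, the mean gradient $\bar\mu$ received by the clock satisfies
\begin{equation}
\label{eq:lower}
\|\bar\mu\|\geq|\ps{e_\varphi,\bar\mu}|\geq c(\varphi^2+\sigma).
\end{equation}
The sample gradients differ from $\bar\mu$ by $O(\varphi^2)$, so they are $O(\|\bar\mu\|)$. At an equilibrium near $O$, the equation $\Phi(w,\mu)=0$ would give $w=O(\|\bar\mu\|)$, and~\eqref{eq:taylor} would then give $M_0\bar\mu=O(\|\bar\mu\|^2)$. This is impossible for a small nonzero $\bar\mu$, so condition iii) holds.

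For small $\sigma$, Lem.~\ref{lem:shil} yields an exponentially stable periodic orbit $\Gamma$ that attracts $O$. All the memories vanish at $O$, and the basin of $\Gamma$ is open. The gradient $\nabla_yF$ does not vanish on $\Gamma$ near $O$, by~\eqref{eq:lower}. It does not vanish on the rest of $\Gamma$ either, because $\Gamma$ is close to $\Gamma_0$, where $\partial_\varphi F=-\frac\Delta{2\pi}(1-\cos\varphi)$ for $\sigma=0$.

These properties involve only a compact subset of $\{\varrho>0\}$, and they persist under $\mathcal C^2$-small perturbations of the $f_j$. Cut off the $f_j$ outside a neighborhood of this set, and approximate them in $\mathcal C^2$ by polynomials on a ball of radius $R$ that contains it. Then add $(\|(x,y)\|/2R)^{2n}$, with $n$ large, to make these polynomials coercive. This proves i).

\medskip
\noindent\textbf{(e) Climbing forever.}
Now take $y\in\RR^d$, with $\varphi=\delta y_1$ and $u=(y_2,\dots,y_d)$, so that $e_\varphi$ is the first basis vector and $\nabla\varphi=\delta e_\varphi$. Replace $\Delta_j$ by $\Delta_j/2$ in the definition of $P_j$. Steps (b) to (d), up to the polynomial approximation, apply on the cylinder where $\varphi$ is taken modulo $2\pi$. The only difference is that~\eqref{eq:f} now extends to $\RR^{2d}$ as $f_j=\Delta_j\varphi/(4\pi)+p_j$, with $p_j$ smooth and $2\pi$-periodic in $\varphi$.

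The solutions that start near $O$ converge on the cylinder to a periodic orbit that winds once. Along them, $F$ gains asymptotically $\Delta/2$ at each turn, so $F\to+\infty$. They stay in a set of the form $\{\|(x,u)\|<R,\ \varphi>-R\}$. Multiply $p_j$ by a cutoff function of $(x,u)$ that equals one on this set. Then add $C\psi(\|(x,u)\|-R)+C\psi(-\varphi-R)$ to each $f_j$, where $\psi\geq0$ is smooth, vanishes on $\RR_-$, and satisfies $\psi(s)=s$ for $s\geq1$. For large $C$, the function $F$ is coercive, and all derivatives of positive order are bounded. This proves ii). \qed

\subsection{Proof of Th.~\ref{th:energy}}

Conditions i) and ii) are equivalent by Lem.~\ref{lem:storage}, and they imply iii) by Eq.~\eqref{eq:balance}. If iii) holds and $F$ is coercive, then $x$ is bounded. The inputs are then bounded, and so are the memories, which gives iv). Finally, iv) implies i) by Th.~\ref{th:cycle}-ii). \qed

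\subsection{Proof of Th.~\ref{th:conv}}

Call an interval $I$ of length at most one \emph{$a$-active} if $\|\int_I\bar\mu_t\,dt\|\geq a$.

\begin{lemma}
\label{lem:growth}
Let the rule be dissipative and let $R,a>0$. There are $c,C>0$ with the following property. If an input of size $R$ on $[0,T]$ has $n$ $a$-active intervals whose left endpoints are at distance at least one from each other, and if $\|z(0)\|\leq R$, then $W_T(\mu,z(0))\geq cn-C$.
\end{lemma}

\begin{proof}
The response stays in a ball of radius $R'\geq R$. Let $c_0>0$ be the lower bound on the work of the cycles of size $R$ and amplitude at least $a$. Given $\theta>0$, choose $n_0$ such that, among any $n_0$ points of the ball, two are at distance at most $\theta$. Keep one left endpoint out of every $\lceil T_{R'}\rceil$, and divide these times into consecutive groups of $n_0$.

Each group contains two times $s<t$ with $\|z(t)-z(s)\|\leq\theta$. Repeating the input on $[s,t]$ gives a cycle of amplitude at least $a$. By Lem.~\ref{lem:close} and the Lipschitz property of $K_R$, we get $D(t)-D(s)\geq c_0-C\theta$. This is at least $c_0/2$ for a suitable $\theta$. Since $D$ is non-decreasing and $K_R$ is bounded on the ball, summing over the groups proves the lemma.
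\end{proof}

\noindent\textbf{i) implies ii).}
By Eq.~\eqref{eq:balance}, the sum of the works of the blocks is bounded above. By Lem.~\ref{lem:storage}, each of them is bounded below. Hence each is bounded. By Lem.~\ref{lem:growth}, for every $a>0$, no block has an $a$-active interval after some finite time. This is~\eqref{eq:weak}.

\medskip
\noindent\textbf{ii) implies i).}
The periodic orbit of Th.~\ref{th:cycle} violates~\eqref{eq:weak}, so the rule has a kinetic energy. Suppose that it is not dissipative. Then there are cycles of size $R$ and amplitude larger than some $a>0$ whose works $W_n\geq0$ tend to zero. Shift each of them so that its period begins with an $a$-active interval, and let $z_n$ be its initial state. Repeating each cycle a fixed number of times, we may assume that its length is large enough for differences of states to be halved, in the bounded set where all the responses below take their values. Passing to a subsequence, we may assume that $\sum_nW_n<\infty$ and $\sum_n\|z_{n+1}-z_n\|<\infty$.

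By Lem.~\ref{lem:pulse}, replace the $n$-th input by a pulse of amplitude at least $a/2$, changing its work and its final state from $z_n$ by at most $2^{-n}$. Concatenate these pulses. If $d_n$ is the distance between $z_n$ and the actual state at the start of the $n$-th pulse, then
\[
d_{n+1}\leq\tfrac12d_n+2^{-n}+\|z_{n+1}-z_n\|,\]
so $\sum_nd_n<\infty$. By~\eqref{eq:Wlip}, the work is bounded at the junction times. It is then bounded at all times, since $D$ is non-decreasing. The concatenated input is the law of a bounded function $g(t,\xi)$, smooth in $t$, with $\xi$ uniform on $[0,1]$. If $U=U(z)$, this function can be taken independent of $\xi$.

It remains to realize this input in a problem. Give a second block $y$ the exact input $-e_1/t$ for $t\geq t_0$, where $e_1$ is the first basis vector, starting from $w(t_0)=\zeta(-e_1/t_0)$. Let $b=w-\zeta(-e_1/t)$. In the norm given by the matrix $S$ of Lem.~\ref{lem:slow}, we have $\frac d{dt}\|b\|\leq-c\|b\|+Ct^{-2}$. Hence $b=O(t^{-2})$ and $\dot y=M_0e_1/t+O(t^{-2})$, with constants independent of large $t_0$. Fix $t_0$ so that $c/t\leq\dot y_1\leq C/t$, and let $\tau(y_1)$ be the inverse of $t\mapsto y_1(t)$. Choose a smooth function $P$ on $\RR$ with $P'=-1/\tau$ on the range of $y_1$. It is bounded on this range, since $\int\dot y_1/t\,dt<\infty$.

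Start the input $g$ at time $t_0$, extend it by zero, and let $\bar x$ be the resulting motion of the first block. Put $f(x,y,\xi)=P(y_1)+Q_\xi(x,\tau(y_1))$, where $Q_\xi$ is defined from $g(\cdot,\xi)$ as in~\eqref{eq:f} and is zero for $y_1\leq y_1(t_0)$. A compact set meets only finitely many pulses, so this is a problem in our sense. By~\eqref{eq:Q}, the two motions together solve~\eqref{ode}. The sample gradients are bounded along this solution, and so is $F$ by Eq.~\eqref{eq:balance}. But~\eqref{eq:weak} fails, a contradiction. \qed

\subsection{Proofs of Props.~\ref{prop:filter} and~\ref{prop:nonlin}}

Write $g(t)=\bar\mu_t$. We use the following observation twice. Consider a cycle of size $R$ and amplitude at least $a$, and let $\ell$ be the periodic solution of $\dot\ell=r(g-\ell)$. Then $\ell$ is $2rR$-Lipschitz, and $\int_Ig=\int_I\ell+r^{-1}\int_I\dot\ell$. Consequently,
\begin{equation}
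\label{eq:active}
\|\ell\|\geq c\quad\text{on an interval of length $c$, for some }c=c(R,a,r)\in(0,1].
\end{equation}

\begin{proof}[Proof of Prop.~\ref{prop:filter}]
Let $m$ be the output of the linear filter driven by $g$ from $w=0$. Recall that a proper real rational function is positive real, that is, analytic with nonnegative real part on $\Re s>0$, if and only if the input and output of the corresponding filter started at zero always have a nonnegative scalar product in $L^2(0,T)$~\cite[Part~II]{Wil}. The function $\kappa(s-q/4)$ is the transfer function from $e^{qt/4}g$ to $e^{qt/4}m$. The condition of the proposition is therefore equivalent to
\begin{equation}
\label{eq:PR}
Y(T):=\int_0^Te^{-q(T-t)/2}g(t)m(t)\,dt\geq0\qquad\text{for all bounded $g$ and all $T\geq0$.}
\end{equation}

Suppose that~\eqref{eq:PR} fails for some $g$ and $T$. From the state $0$, first apply the input $\frac12(\delta_R+\delta_{-R})$ for one unit of time. It does no work and leaves $w=0$, and it raises $v$ to a value $v_1$ that is as large as we wish. Then apply $\delta_{g(t)}$. During this second phase $v(t)=v_1e^{-qt}+O(1)$, so the work is $v_1^{-1/2}(e^{qT/2}Y(T)+o(1))$ as $v_1\to\infty$. It is negative for large $v_1$, and there is no kinetic energy.

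Now assume~\eqref{eq:PR}, and run a periodic input of size $R$ from the state $0$. Then $0\leq v\leq pR^2/q$. The function $\chi=(v+\varepsilon)^{-1/2}$ satisfies $\frac q2\chi-\dot\chi\geq\frac q2\varepsilon\chi^3\geq c_R>0$. Since $gm=\dot Y+\frac q2Y$, an integration by parts gives
\[
W_T=\chi(T)Y(T)+\int_0^T\bigl(\tfrac q2\chi-\dot\chi\bigr)Y\,dt\geq c_R\int_0^TY\,dt=\frac{2c_R}q\Bigl(\int_0^Tgm\,dt-Y(T)\Bigr).
\]
The function $Y$ is bounded. Dividing by the number of periods, we see that the work of the cycle is at least $c\oint gm\,dt$. The function $\Re\kappa$ is harmonic and nonnegative on $\Re s>-q/4$, and positive at $0$. Harnack's inequality gives $\Re\kappa(\mathrm i\omega)\geq c/(1+\omega^2)$. By Parseval's identity, $\oint gm\,dt\geq c\oint\ell^2dt$, where $\ell$ is taken with $r=1$. By~\eqref{eq:active}, the rule is dissipative.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:nonlin}]
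Since $g=m+\dot m/r$, the work of a cycle is
\[
\frac1r\oint\ps{U(m),dm}+\oint\ps{m,U(m)}\,dt .
\]
Every smooth closed curve, run at any speed and in either direction, is a periodic response. Suppose that all works are nonnegative. Fast traversals show that the line integral vanishes on all closed curves, so $U$ is a gradient. Constant inputs show that $\ps{m,U(m)}\geq0$, with strict inequality for $m\neq0$ if the rule is dissipative. The converse implications follow from the same formula and from~\eqref{eq:active} with $\ell=m$.
\end{proof}

\section{Proofs for Section~\ref{sec:sto}}
\label{sec:psto}

\subsection{Preliminaries}

Let $\mathcal X$ be the vector field of~\eqref{ode} and let $y_n=(z_n,x_n)$. The algorithm can be written as
\begin{equation}
\label{eq:SA}
y_{n+1}=y_n+\gamma_{n+1}\bigl(\mathcal X(y_n)+\eta_{n+1}+\rho_{n+1}\bigr),
\end{equation}
where $\eta_{n+1}=(\Phi,-U)(z_n,G_{n+1})-\mathcal X(y_n)$ is a martingale increment. As long as the memories and the sample gradients are bounded, $\eta_{n+1}$ is bounded and $\rho_{n+1}=O(\gamma_{n+1})$.

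We use the following facts from~\cite[Props.~4.1 and~4.4, Rem.~4.5, Lem.~5.2, Prop.~5.3, Th.~5.7]{Ben}, after the usual localization. Let Assumption~\ref{hyp:steps} hold, and let $\mathcal X$ be bounded and Lipschitz on a neighborhood of the iterates. Then their linear interpolation is almost surely an asymptotic pseudotrajectory: on $[t,t+T]$, its distance to the solution with the same value at time $t$ tends to zero as $t\to\infty$, for every $T$. If the iterates are bounded, their limit set $L$ is compact, connected and invariant under the flow $\phi$. Moreover, no nonempty relatively open set $\mathcal O\subsetneq L$ satisfies $\phi_T(\overline{\mathcal O})\subset\mathcal O$ for some $T>0$.

\begin{lemma}
\label{lem:centered}
Let the rule have a kinetic energy. Let $(\mu_t)_{t\in\RR}$ be an input of size $R$ made of centered laws, and let $z$ be a response that is bounded on $\RR$. Then $K_R(z(t))=0$ for all $t$, and $U(z(t),\mu_t)=0$ for almost all $t$.
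\end{lemma}

\begin{proof}
First consider the response $z^s$ that starts from $0$ at time $s$. The work is zero, so $K_R(z^s(t))=0$. Translate $\mu_t$ by $\alpha b(t)$, where $b$ is bounded and measurable. The work on $[s,T]$ becomes
\[
\alpha\int_s^T\ps{b(t),U(z^s(t),\mu_t)}\,dt+O(\alpha^2).
\]
It is nonnegative for both signs of $\alpha$. As $b$ is arbitrary, $U(z^s(t),\mu_t)=0$ almost everywhere. Finally, $z^s(t)\to z(t)$ as $s\to-\infty$ along the integers, by Assumption~\ref{hyp:fade}.
\end{proof}

\subsection{Proof of Th.~\ref{th:as}}

Let $R$ bound the sample gradients on $L$, and let $V=F(x)+\sum_iK_R(z_i)$. This function is continuous and non-increasing along the flow on $L$. It need not be a strict Lyapunov function, so we argue in three steps.

\medskip
\noindent\textbf{(a) Every orbit in $L$ converges to $\Lambda=L\cap\Upsilon$, and $V=F$ on $\Lambda$.}
By Th.~\ref{th:conv} and Remark~\ref{rem:lip}, the $\omega$-limit set of such an orbit consists of entire solutions on which $\nabla F\equiv0$. By Lem.~\ref{lem:centered}, on these solutions $x$ is constant and $K_R(z_i)=0$. The inputs are then constant, and so are their bounded responses.

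\medskip
\noindent\textbf{(b) $V$ is constant on $L$.}
Otherwise, choose $\lambda$ strictly between $\min_LV$ and $\max_LV$ such that $\lambda$ is not a critical value of $F$. By (a), every orbit that starts in $L\cap\{V\leq\lambda\}$ enters $\mathcal O=L\cap\{V<\lambda\}$ and stays there. By compactness, it does so before a common time $T$. Thus $\phi_T(\overline{\mathcal O})\subset\mathcal O$, which is impossible.

\medskip
\noindent\textbf{(c) $L=\Lambda$.}
Take an entire solution in $L$. Its $\alpha$-limit and $\omega$-limit sets are compact and invariant, so they meet $\Lambda$ by (a). Choose $s_n\to-\infty$ and $t_n\to+\infty$ along which the solution tends to points $(z^-,x^-)$ and $(z^+,x^+)$ of $\Lambda$. By (b) and Eq.~\eqref{eq:balance}, the dissipation of each block is constant. The work of block $i$ on $[s_n,t_n]$ therefore equals $K_R(z_i(t_n))-K_R(z_i(s_n))$, which tends to $0$.

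Extend this input by the centered law $\mu_i(x^-)$ for a time $n$. This adds no work, and the final state tends to $z_i^-$. By Lem.~\ref{lem:close}, we obtain cycles whose works tend to zero. Since the rule is dissipative, their amplitudes tend to zero. Hence $\nabla_iF\equiv0$ along the solution, for every $i$, and the solution is an equilibrium as in (a).

If $\zer\nabla F$ is countable, so is $\Upsilon$, and the connected set $L$ is a point. \qed

\subsection{Proof of Th.~\ref{th:stab}}

Work on the event $\{\sup_n\|z_n\|\leq R\}$. On any set where the memories are bounded, $\mathcal X$ is bounded and Lipschitz. Consider a solution of~\eqref{ode} with $\|z(0)\|\leq R$. Along it, $x$ and $\nabla F(x)$ are Lipschitz in time, with constants independent of $x(0)$.

Let $\mathcal B$ be a ball outside which $\|\nabla F\|$ has a positive lower bound. There is $a>0$ such that each integer time at which $x\notin\mathcal B$ starts an $a$-active interval for some block. If $x$ avoids $\mathcal B$ on $[0,T]$, with $T$ an integer, Lem.~\ref{lem:growth} and Eq.~\eqref{eq:balance} give $F(x(0))-F(x(T))\geq cT-NC$. Fix $T$ so that the right-hand side is at least $2$. Then fix $R_1$ such that $\|x(0)\|\geq R_1$ implies that $x$ avoids $\mathcal B$ on $[0,T]$.

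Let $\hat x$ be the interpolation of $(x_n)$. Since $F$ is Lipschitz, the pseudotrajectory property shows that $F(\hat x(t+T))\leq F(\hat x(t))-1$ for all large $t$ with $\|\hat x(t)\|\geq R_1$. For the other large $t$, the value $F(\hat x(t+T))$ is bounded, because $\hat x$ has bounded speed. Hence $F(\hat x(t))$ is bounded, and coercivity concludes the proof. \qed

\subsection{Proof of Th.~\ref{th:fail}}

Let $\mathcal K$ be a compact neighborhood of $\Gamma\cup\{(0,x_0)\}$ inside the basin of $\Gamma$, where $x_0$ is as in Th.~\ref{th:cycle}. Choose $\alpha>0$ so small that the $2\alpha$-neighborhood of $\Gamma$ lies in $\mathcal K$, and that the closed $2\alpha$-neighborhood $\mathcal K'$ of the forward orbit of $\mathcal K$ lies in the basin. Choose $T$ such that $\phi_t(\mathcal K)$ is within distance $\alpha$ of $\Gamma$ for all $t\geq T$.

Let $\mathcal M_n=\sum_{j\leq n}\gamma_j\eta_j$, stopped when the iterates leave $\mathcal K'$. By Gronwall's lemma, there is $\theta>0$ with the following property. If $\sup_n\gamma_n\leq\theta$ and $\sup_n\|\mathcal M_n\|\leq\theta$, then after any index at which $y_n\in\mathcal K$, the iterates stay within distance $\alpha$ of the solution issued from $y_n$ for a time $T+1$. By induction over successive windows, they never leave $\mathcal K'$.

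Doob's inequality gives $\PP[\sup_n\|\mathcal M_n\|>\theta]\leq C\sum_n\gamma_n^2$. We take $C\geq\theta^{-2}$, so that the claim is void unless $\sum_n\gamma_n^2<\theta^2$, which implies $\sup_n\gamma_n\leq\theta$. On the complementary event, the limit set is almost surely a compact invariant subset of the basin of $\Gamma$, hence equal to $\Gamma$.

With exact gradients, $\mathcal M_n=0$. Every window after the first then starts within distance $2\alpha$ of $\Gamma$. By the stability of $\Gamma$, if $\alpha$ was chosen small enough, the iterates remain in a compact neighborhood of $\Gamma$ on which $\nabla F$ does not vanish. \qed

\section{Proofs for Section~\ref{sec:traps}}
\label{sec:ptraps}

\subsection{Proof of Lem.~\ref{lem:linear}}

Let $\Theta_s(g)$ be the left-hand side of the identity to be proved. Let $\nu$ be a centered law and let $\alpha\in[0,1]$. Consider the input equal to $\mu_\star$ for $t<0$ and to $(1-\alpha)\mu_\star+\alpha\nu$ for $t\geq0$. By Lem.~\ref{lem:centered}, its bounded response has zero velocity. Differentiating at $\alpha=0$, we get
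\[
C_\star b(t)+U(z_\star,\nu)=0\quad(t\geq0),\qquad\text{where}\quad\dot b=A_\star b+\Phi(z_\star,\nu),\quad b(0)=0 .
\]
Taking Laplace transforms gives $\int\Theta_s\,d\nu=0$ for $\Re s>0$, and for $\Re s=0$ by continuity. The choices $\nu=\frac12(\delta_g+\delta_{-g})$ and $\nu=\frac13(\delta_g+\delta_{g'}+\delta_{-g-g'})$ show that $\Theta_s$ is odd and additive. Being continuous, it is linear.

In particular, $M(s)=\int\partial_g\Theta_s\,d\mu_\star$ is the transfer function of the rule linearized with respect to translations of $\mu_\star$. For $\omega\neq0$ and $b\in\mathbb C^d$, translate $\mu_\star$ by $\alpha\Re(be^{\mathrm i\omega t})$. The resulting cycle has work per unit time $\frac{\alpha^2}2\Re(b^*M(\mathrm i\omega)b)+O(\alpha^3)$, which must be nonnegative. The case $\omega=0$ follows by continuity. \qed

\subsection{Proof of Th.~\ref{th:trap}}

Let $A_\star$, $C_\star$ and $M(s)$ now denote the block diagonal matrices of the whole system, and let $G=\nabla f(x_\star,\xi)$. The Jacobian matrix of $\mathcal X$ at $(z_\star,x_\star)$ is
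\[
\mathcal J=\begin{bmatrix}A_\star&\EE[\partial_g\Phi(z_\star,G)\nabla^2f(x_\star,\xi)]\\-C_\star&-\EE[\partial_gU(z_\star,G)\nabla^2f(x_\star,\xi)]\end{bmatrix}.
\]
By Lem.~\ref{lem:linear}, $\partial_gU+C_\star(s-A_\star)^{-1}\partial_g\Phi=M(s)$ at $(z_\star,g)$ for every $g$. Taking the Schur complement, we get
\[
\det(s-\mathcal J)=\det(s-A_\star)\det(s+M(s)H),\qquad\Re s\geq0 .
\]
For $\lambda\in[0,1]$, let $M^\lambda=(1-\lambda)I+\lambda M$. If $(\mathrm i\omega+M^\lambda(\mathrm i\omega)H)b=0$, then
\[
\Re\bigl((Hb)^*M^\lambda(\mathrm i\omega)Hb\bigr)=-\Re(\mathrm i\omega\,b^*Hb)=0,
\]
so $b=0$ by Assumption~\ref{hyp:trap}. Thus $\det(s+M^\lambda(s)H)$ has no zero on the imaginary axis. Its zeros in the right half-plane are bounded uniformly in $\lambda$, because $M$ is bounded there. By the argument principle, their number does not depend on $\lambda$. For $\lambda=0$, it is the number of negative eigenvalues of $H$. This proves the first assertion.

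Choose $s$ with $\Re s>0$ and a row vector $\ell\neq0$ such that $\ell(s+M(s)H)=0$. Then $\ell M(s)\neq0$. Using Lem.~\ref{lem:linear} again, the row vector $\mathcal L=\bigl(-\ell C_\star(s-A_\star)^{-1},\ \ell\bigr)$ satisfies
\[
\mathcal L\mathcal J=s\mathcal L,\qquad\mathcal L\,(\Phi,-U)(z_\star,G)=-\ell M(s)G .
\]
The last random variable has a positive variance. By continuity, the conditional variance of $\mathcal L\eta_{n+1}$ has a positive lower bound while $y_n$ is near $(z_\star,x_\star)$. Since $\mathcal L$ is a left eigenvector for an unstable eigenvalue, the same holds for the spectral projection of $\eta_{n+1}$ on the unstable subspace of $\mathcal J$.

We conclude with the theorem of~\cite{BD}, in the form of the autonomous case of~\cite[Th.~4.1]{BBHS}. It concerns a recursion~\eqref{eq:SA} with $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$, and a zero of $\mathcal X$ near which $\mathcal X$ is $\mathcal C^2$. Suppose that, near this zero, the remainders are square summable, the martingale increments have bounded conditional fourth moments, and the conditional variances of their unstable projections are bounded below by a positive constant. Then convergence to this zero has probability $0$. All these conditions hold here. \qed

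\end{document}
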